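# Near-strong duality for the correlation game: a sharp cube-root law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks with Hebbian excitation and anti-Hebbian inhibition address a max-min problem that is dual to the correlation game. Luther, Yang, and Seung proved strong duality when the optimal inhibitory matrix is positive definite. Here we bound the duality gap with no assumption on that matrix. For their penalty functions, $N$ neurons, and $T$ bounded input vectors, the gap per neuron is $O((\ln N/T)^{1/3})$. The bound is independent of the input dimension and also covers hard constraints. Thus a sample size much larger than $\ln N$ suffices for a small gap, whereas Shapley–Folkman estimates ask for one polynomial in $N$. Using inputs built from error-correcting codes, we prove a matching lower bound for $N$ ranging from $T^{3/4}$ to exponential in $T$. A second upper bound counts the inputs with more than one optimal response, and contains the earlier theorem as a special case.**

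***Index Terms*—Hebbian learning, duality gap, randomized rounding**

## I. Introduction

Seung and Zung [1] derived a nonlinear Hebbian/anti-Hebbian network from the correlation game and established weak duality. Pehlevan et al. [2] obtained strong duality for a linear network. Luther, Yang, and Seung [3] softened the constraints of the game, and proved strong duality provided that the optimal inhibitory matrix $L^*$ is positive definite. This condition failed in their own simulation. As we will see, even a positive semidefinite $L^*$ can leave a gap.

Duality gaps of separable problems are usually estimated with the Shapley–Folkman lemma [4], [5]. The correlation game has about $N^2/2$ coupling constraints, so this approach asks for $T\gg N^2$. Wang [6] and Bonnans et al. [7] gave better estimates for smooth couplings. Even for activities of order one, the dimension-free estimate of Ref. [7] gives a gap per neuron of order $N/(\mu T)$, where $\mu$ is the softness of the constraints. It gives nothing at $\mu=0$. Kerdreux et al. [8] obtained logarithmic dependence on dimension by sampling, at the cost of perturbing the constraints. These results assume bounded variables or bounded nonconvexity, and the correlation game imposes neither.

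Here we show that the gap per neuron is $O((\ln N/T)^{1/3})$ whatever the spectrum of $L^*$. We then show that both the logarithm and the exponent are correct for wide networks. In particular, the square-root rate familiar from sampling bounded variables is false here.

## II. The correlation game and its dual

Let $U=[\mathbf u_1,\dots,\mathbf u_T]$ be an $M\times T$ input matrix, and let $X=[\mathbf x_1,\dots,\mathbf x_T]\ge0$ be an $N\times T$ output matrix. Matrix inequalities $\ge$ are entrywise, $\langle A,B\rangle=\operatorname{Tr}AB^\top$, and $\|\cdot\|$ is the Frobenius norm. The primal value is

$$P=\sup_{X\ge0}\Big\{\Phi^*\big(XU^\top/T\big)-\tfrac12\Psi^*\big(XX^\top/T\big)\Big\},$$

where $\Phi^*(B)=\max_{W\ge0}\{\langle W,B\rangle-\Phi(W)\}$ and $\Psi^*(C)=\sup_{L\ge0}\{\langle L,C\rangle-\Psi(L)\}$. The matrix $L$ is symmetric, $\Phi$ and $\Psi$ are continuous and convex, and $\Phi$ is strongly convex. The dual value is $Q=\sup_{W\ge0}\inf_{L\ge0}R(W,L)$, where

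$$R(W,L)=\frac1T\sum_t\sup_{\mathbf x\ge0}\Big\{\mathbf x^\top W\mathbf u_t-\tfrac12\mathbf x^\top L\mathbf x\Big\}-\Phi(W)+\tfrac12\Psi(L).\tag{1}$$

Given a global dual solution $(W^*,L^*)$, we call a maximizer of the $t$th term an *optimal response* to $\mathbf u_t$.

The *standard game* is the one simulated in Ref. [3]:

$$\Phi(W)=\tfrac12\sum_i\|w_i\|_\Phi^2,\qquad \|w\|_\Phi^2=\gamma|w|_2^2+\kappa|w|_1^2,\qquad \Psi(L)=\tfrac\mu2\|L\|^2+\langle D,L\rangle.$$

Here $w_i$ is the $i$th row of $W$, $\gamma>0$, and $\kappa,\mu\ge0$. The matrix $D$ has diagonal entries $q^2$ and off-diagonal entries $p^2$, with $0<p\le q$. Then $\Psi^*(C)=\|[C-D]^+\|^2/(2\mu)$. For $\mu=0$ this means the hard constraint $C\le D$.

Let $\mathcal W=\{w\ge0:\|w\|_\Phi\le1\}$ and $|b|_*=\max_{w\in\mathcal W}w^\top b$. Then $\Phi^*(B)=\frac12\sum_i|B_i|_*^2$, and the maximizing $W$ satisfies $\|w_i\|_\Phi^2=w_i^\top B_i=|B_i|_*^2$. The inputs enter our bounds through their mean power and their peak-to-mean ratio,

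$$\lambda=\max_{w\in\mathcal W}\frac1T\sum_t\big([w^\top\mathbf u_t]^+\big)^2,\qquad \rho=\frac1\lambda\max_t|\mathbf u_t|_*^2.$$

We assume $\lambda>0$, since otherwise $P=Q=0$. Finally, set

$$c=q^2+\mu\lambda,\qquad K=c/p^2,\qquad d=N(N+1)/2.$$

## III. Near-strong duality

**Theorem 1.** *Let $(W^*,L^*)$ be a global dual solution, and let $r$ be the number of inputs with more than one optimal response.*

*(a) For any $\Phi$ and $\Psi$, if $r=0$ then $P=Q$.*

*(b) In the standard game a dual solution always exists, and*

$$0\le Q-P\le N\lambda c\,\min\left\{\frac{K^2\rho\min(r,d)}{T},\ \frac32\left(\frac{K\rho\ln(d+1)}{T}\right)^{1/3}\right\}.\tag{2}$$

*Moreover $N\lambda c\le2KP$, so Eq. (2) also bounds the relative gap.*

If $L^*\succ0$, the objectives in Eq. (1) are strictly concave and $r=0$. This recovers Theorem 1 of Ref. [3]. Part (a) is a short step from classical minimax theory, and the substance is in part (b).

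The proof needs four lemmas. The first uses relaxation by randomization, as in Ref. [7], and the usual vertex proof of the Shapley–Folkman lemma.

**Definition 1.** A *randomized output* is a sequence of independent, finitely supported random vectors $\mathbf x_t\ge0$. Its correlations are $B=T^{-1}\sum_t\mathbb E\,\mathbf x_t\mathbf u_t^\top$ and $C=T^{-1}\sum_t\mathbb E\,\mathbf x_t\mathbf x_t^\top$.

Each supremum in Eq. (1) dominates the corresponding expectation, so every randomized output satisfies

$$\Phi^*(B)-\tfrac12\Psi^*(C)\le Q.\tag{3}$$

In the standard game, the Cauchy–Schwarz inequality also gives

$$|B_i|_*^2\le\lambda C_{ii}.\tag{4}$$

**Lemma 1.** *There is a randomized output such that each $\mathbf x_t$ is supported on optimal responses, at most $\min(r,d)$ of the $\mathbf x_t$ are nonconstant, and*

$$Q=\langle W^*,B\rangle-\Phi(W^*)-\tfrac12\Psi^*(C).\tag{5}$$

*Furthermore, $W^*$ attains $\Phi^*(B)$ and $L^*$ attains $\Psi^*(C)$.*

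*Proof.* Write $\mathbf b_t=W^*\mathbf u_t$. Since $Q\le R(W^*,I)<\infty$, we have $L^*_{ii}>0$ whenever some $b_{it}>0$. For $L\ge0$, the $t$th objective in Eq. (1) is nonincreasing in $x_i$ beyond $b_{it}/L_{ii}$, and everywhere if $b_{it}\le0$. Hence for all $L$ near $L^*$ the suprema may be restricted to one compact box. The restricted version of $R(W^*,\cdot)$ is convex and has a local minimum at $L^*$, so its global minimum is $Q$.

The correlations $(B,C)$ of randomized outputs in this box form a compact convex set. Apply the minimax theorem [9] to

$$S(L;B,C)=\langle W^*,B\rangle-\Phi(W^*)-\tfrac12\langle L,C\rangle+\tfrac12\Psi(L),$$

which is continuous, convex in $L$, and affine in $(B,C)$. We obtain an output with $\inf_LS=Q$, which is Eq. (5). Then $Q\le S(L^*;B,C)\le R(W^*,L^*)=Q$. Equality shows that $L^*$ attains $\Psi^*(C)$ and that every atom is an optimal response.

These properties, and Eq. (5), survive any reweighting of the atoms that preserves $C$. Such weights form a polytope defined by nonnegativity and $T+d$ equations. A vertex has at most $T+d$ positive weights, so at most $d$ of the $\mathbf x_t$ are nonconstant. At most $r$ are, by the definition of $r$. Finally, Eqs. (3) and (5) show that $W^*$ attains $\Phi^*(B)$. □

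Fix this output. The next two lemmas concern the standard game. Put $a_i=\|w_i^*\|_\Phi^2=|B_i|_*^2$, so that

$$b_{it}\le\sqrt{\rho\lambda a_i}.\tag{6}$$

Although $L^*$ may be indefinite, its entrywise product with $C$ never is.

**Lemma 2.** *The matrix $H=L^*\circ C$ is positive semidefinite, with row sums $a_i$. For all $i,j$,*

$$C_{ij}\le c,\qquad a_j/K^2\le a_i\le\lambda c.$$

*Proof.* Let $\mathbf x$ be an optimal response to $\mathbf u_t$, and let $\mathbf z\in\mathbb R^N$. The vector $\mathbf x+\varepsilon\,\mathbf z\circ\mathbf x$ is nonnegative for small $\varepsilon$ of either sign. The first- and second-order conditions give

$$x_ib_{it}=x_i(L^*\mathbf x)_i,\qquad(\mathbf z\circ\mathbf x)^\top L^*(\mathbf z\circ\mathbf x)\ge0.$$

Averaging yields $a_i=\sum_jH_{ij}$ and $\mathbf z^\top H\mathbf z\ge0$.

By Eq. (4), $L^*_{ii}C_{ii}\le a_i\le\lambda C_{ii}$, so $C_{ii}=0$ or $L^*_{ii}\le\lambda$. Since $L^*$ attains $\Psi^*(C)$, we have $C\le D+\mu L^*$. Thus $C_{ii}\le c$, and consequently $C_{ij}\le c$ and $a_i\le\lambda c$.

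Now replace the activity of neuron $i$ by $1/K$ times that of neuron $j$. Every entry in row and column $i$ of $C$ becomes at most $p^2$, so the penalty does not increase. The term $\Phi^*$ changes by $(a_j/K^2-a_i)/2$. This cannot be positive, because our output attains equality in Eq. (3). □

**Lemma 3.** *Every optimal response $\mathbf x$ to $\mathbf u_t$ satisfies $\mathbf b_t^\top\mathbf x\le N\lambda cK^2\rho$.*

*Proof.* Let $e=\mathbf b_t^\top\mathbf x$ and $A=\max_ia_i$. We may assume $A>0$. Lemma 2 and the Cauchy–Schwarz inequality for $H$ give

$$e=\mathbf x^\top L^*\mathbf x\ge\frac{\mathbf x^\top H\mathbf x}{c}\ge\frac{(\mathbf 1^\top H\mathbf x)^2}{c\,\mathbf 1^\top H\mathbf 1}\ge\frac{(\mathbf a^\top\mathbf x)^2}{cNA}.$$

Since $a_i\ge A/K^2$, Eq. (6) implies $b_{it}\le Ka_i\sqrt{\rho\lambda/A}$. Hence $e^2\le K^2\rho\lambda(\mathbf a^\top\mathbf x)^2/A\le K^2\rho\lambda cNe$. □

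Rare large activities make direct sampling unreliable. We therefore pass them through the saturating function $g(x)=x/(1+x/\tau)$, with $\tau>0$. This adapts Catoni's soft truncation [10] to products of activities.

**Lemma 4.** *Let $\hat C_{ij}=T^{-1}\sum_tg(x_{it})g(x_{jt})$ and $\Delta=\max_{ij}[\hat C_{ij}-C_{ij}]^+$. Then $\mathbb E\Delta\le\tau^2\ln(d+1)/T$.*

*Proof.* For $x,x'\ge0$,

$$\frac{g(x)g(x')}{\tau^2}\le\frac{xx'/\tau^2}{1+xx'/\tau^2}\le\ln\Big(1+\frac{xx'}{\tau^2}\Big).$$

By independence,

$$\mathbb E\exp(T\hat C_{ij}/\tau^2)\le\prod_t\big(1+\mathbb E\,x_{it}x_{jt}/\tau^2\big)\le\exp(TC_{ij}/\tau^2).$$

Summing over $i\le j$ gives $\mathbb E\exp(T\Delta/\tau^2)\le d+1$. Apply Jensen's inequality. □

*Proof of Theorem 1.* If $r=0$, the output of Lemma 1 is deterministic and attains equality in Eq. (3). This proves (a).

For (b), we first check existence. The function $R(W,\cdot)$ is lower semicontinuous and at least $\frac12\langle D,L\rangle-\Phi(W)$, so it attains its minimum. The function $\Phi(W)+\min_LR(W,L)$ is finite and convex on $\mathbb R^{N\times M}$, hence continuous. Since $R(W,2\lambda I)\le-\Phi(W)/2+\text{const}$ for $W\ge0$, the maximum over $W$ is attained.

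Next, give every neuron the activity $p[w^\top\mathbf u_t]^+/\sqrt\lambda$, where $w$ attains $\lambda$. There is no penalty, so $P\ge Np^2\lambda/2=N\lambda c/(2K)$.

Eq. (3) gives $P\le Q$. By Eq. (5), any $X\ge0$ with $(XX^\top/T)_{ij}\le\max(C_{ij},p^2)$ for all $i,j$ satisfies

$$Q-P\le\langle W^*,B-XU^\top/T\rangle,\tag{7}$$

because its penalty is at most that of $C$. Take $X$ to be the output of Lemma 1 with its nonconstant columns replaced by zero. Lemma 3 then gives the first bound in Eq. (2).

For the second bound we sample and then rescale, as in randomized rounding [11]. Set

$$X_{it}=g(x_{it})\big/\sqrt{1+\Delta/p^2}.$$

Eq. (7) applies to every realization, since $(C_{ij}+\Delta)/(1+\Delta/p^2)\le\max(C_{ij},p^2)$. Its right side is the sum of a saturation loss and a rescaling loss.

Because $0\le x-g(x)\le x^2/\tau$, Eq. (6) and Lemma 2 bound the expected saturation loss by $N\lambda c\sqrt{\rho c}/\tau$. By Eq. (4) and Lemma 2, $Z=\langle W^*,XU^\top/T\rangle$ is at most $N\lambda c$. The rescaling loss is therefore $Z(\sqrt{1+\Delta/p^2}-1)\le N\lambda c\Delta/(2p^2)$. Taking expectations and using Lemma 4,

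$$Q-P\le N\lambda c\left(\frac{\sqrt{\rho c}}{\tau}+\frac{\tau^2\ln(d+1)}{2p^2T}\right).$$

Choose $\tau^3=\sqrt{\rho c}\,p^2T/\ln(d+1)$. □

**Remark 1.** Positive semidefiniteness of $L^*$ does not imply $P=Q$. Take $N=2$, $T=M=U=1$, $\gamma+\kappa=\mu=1$, and $p<q$. With $V=[C-D]^+$, any randomized output has $|B|_2^2\le\lambda_{\max}(C)\le q^2+p^2+\|V\|$. Its objective is thus at most $(q^2+p^2)/2+1/4$, and equality forces $C=D+\frac12\mathbf{11}^\top$. A fair choice between suitable vectors $(x,x')$ and $(x',x)$ attains equality. A deterministic output cannot, since this $C$ has rank two. Hence $P<Q$, while $L^*=\frac12\mathbf{11}^\top\succeq0$.

## IV. Sharpness in the wide network regime

Fix $\gamma,\kappa>0$, $\mu\ge0$, and $q^2>3p^2>0$. This includes the choice $q=1$, $p=0.3$ of Ref. [3]. In this section, implied constants depend only on these five parameters. Define the worst gap per neuron by

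$$\Gamma(N,T)=\sup\big\{(Q-P)/N:\ M\ge1,\ U\in[0,1]^{M\times T}\big\}.$$

**Theorem 2.** *There are constants $c_0>0$ and $N_0$ such that, for $N\ge N_0$:*

*(a) if $T^{3/4}\le N\le\exp(c_0T)$, then $\Gamma(N,T)\asymp(\ln N/T)^{1/3}$;*

*(b) if $N\le T^{2/3}$, then $N/T\lesssim\Gamma(N,T)\lesssim N^2/T$.*

In the construction, two neurons share a feature and avoid correlating with each other by taking turns at double amplitude. If the turns are random, their correlations with other neurons are unaffected. If the turns are deterministic, many neurons must follow the same schedule where their features overlap. We quantify this with a Plotkin-type estimate.

**Lemma 5.** *Let $Y_i$ be finitely many vectors with $|Y_i|^2\le c_1$ and $Y_i\cdot Y_j\le\nu^2+V_{ij}$ for $i\ne j$, where $\nu\ge p/2$. Let $h_i=Y_i\cdot v_0\ge0$ for a unit vector $v_0$. Then*

$$\sum_i[h_i-\nu]^+\le\frac{c_1+\|V\|}{p},\qquad\sum_i(h_i^2-\nu^2)\le\frac{2\sqrt{c_1}\,(c_1+\|V\|)}{p}.$$

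*Proof.* Suppose $n\ge1$ of the $h_i$ exceed $\nu$, with total excess $E$. The squared norm of the sum of those $Y_i$ is at least $(n\nu+E)^2$ and at most $n^2\nu^2+nc_1+n\|V\|$. This gives the first bound. The second follows from $h_i^2-\nu^2\le2\sqrt{c_1}[h_i-\nu]^+$. □

**Lemma 6.** *There is a constant $\eta\in(0,1/2]$ with the following property. Suppose there are $\lceil N/2\rceil$ words of length $m$ over $k$ symbols, any two agreeing in at most $s\ge1$ positions. Put $f=s/m$. Suppose that integers $\ell\ge1$ and $s'\in[(1-\eta)s,s]$ satisfy*

$$f\le\eta^3,\qquad mk\ell\le T/2,\qquad G:=(k\eta^{-3\ell})^{s'}\le\eta fN.\tag{8}$$

*Then $\Gamma(N,T)\gtrsim\min\{f,\ s\ell/(f^2T)\}$.*

*Proof.* We take $\eta$ small and fix it at the end. Constants in $O(\cdot)$ do not depend on it. Rows of $U$ and $X$ are regarded as vectors with inner product $Y\cdot Y'=T^{-1}\sum_tY_tY'_t$.

*The inputs.* Reserve a block of $\ell$ times for each pair (position, symbol). Call the remaining times, at least $T/2$ of them, the background. A word $\alpha$ selects $m$ blocks, with union $A_\alpha$. Let $v_0$ and $v_\alpha$ be the indicators of the background and of $A_\alpha$, normalized to unit length. Distinct words have $v_\alpha\cdot v_{\alpha'}\le f$. Set

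$$y=\sqrt{(q^2-p^2)/2}>p,\qquad\varepsilon=fy/p,\qquad\beta^2=\min\{1/2,\ m\ell/(\varepsilon^2T)\}.$$

Let $U$ consist of $\lceil f^{-2}\rceil$ copies of each row $\beta(v_0+\varepsilon v_\alpha)$. Its entries lie in $[0,1]$. For any output, if $B_i^{\max}$ is the largest entry of $B_i$, then

$$\frac{(B_i^{\max})^2}{\kappa+\gamma f^2}\le|B_i|_*^2\le\frac{(B_i^{\max})^2}{\kappa}.\tag{9}$$

The left inequality comes from spreading $w$ evenly over the copies of the best row.

*The dual value.* Assign two neurons to each word, discarding one neuron if $N$ is odd. On the background, every neuron has activity $hv_0$, where $h^2=p^2-fy^2$. At each time in $A_\alpha$, a fair coin gives one neuron of word $\alpha$ the activity $2yv_\alpha$ and the other zero. All coins are independent, and all other activities are zero.

Then $C_{ii}=h^2+2y^2\le q^2$, and $C_{ij}\le h^2+fy^2=p^2$ for $i\ne j$. Also $B_i^{\max}\ge\beta(h+\varepsilon y)$. Eqs. (3) and (9) give

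$$Q\ge\frac{\beta^2N}{2\kappa}\big(p^2+fy^2-O(f^2)\big).\tag{10}$$

*The primal value.* Let $X$ be a primal optimum, which exists by coercivity. Write $X_i$ for its rows, and now let $C=XX^\top/T$ and $V=[C-D]^+$. If $\mu=0$ then $V=0$. If $\mu>0$, stationarity under scaling of $X_i$ gives $\sum_jV_{ij}C_{ij}=\mu|B_i|_*^2\le\mu\lambda C_{ii}$. Since $\lambda\le1/\kappa$, in both cases $C_{ii}\le c_1:=q^2+\mu/\kappa$.

Let $\alpha(i)$ be a word attaining $B_i^{\max}$, and let $h_i=X_i\cdot v_0$. On $A_{\alpha(i)}$, write $X_i=\zeta_iv_{\alpha(i)}$ pointwise. A bar will denote the average over that set. Thus $\overline{\zeta_i^2}\le c_1$, and by Eq. (9),

$$P\le\frac{\beta^2}{2\kappa}\Sigma-\tfrac12\Psi^*(C),\qquad\Sigma=\sum_i\big(h_i+\varepsilon\overline{\zeta_i}\big)^2.\tag{11}$$

Let $\xi_i$ be $\min(\zeta_i,1/\eta)$ rounded down to a multiple of $\eta$. There are at most $\eta^{-3}$ possible values, and $\overline{\zeta_i}\le\overline{\xi_i}+\eta(1+c_1)$. Put $\mathcal E=\eta fN+\sqrt{\eta fN}\,\|V\|$, and note that $\eta fN\ge G\ge1$. Lemma 5 with $\nu=p$ gives $\sum_i[h_i-p]^+=O(1+\|V\|)$. Expanding the squares,

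$$\Sigma\le\sum_i\big(h_i^2+2fy\,\overline{\xi_i}\big)+O(\mathcal E).\tag{12}$$

Fix a set $\sigma$ of $s'$ positions. Put two neurons in the same class if their words agree on $\sigma$ and their functions $\xi_i$ agree on the corresponding blocks. There are at most $G$ classes. Let $z_i$ be the restriction of $\xi_iv_{\alpha(i)}$ to those blocks. It is the same throughout a class, with $0\le z_i\le X_i$ and $|z_i|^2\le f/\eta^2\le\eta$.

The background parts of two rows in one class therefore have inner product at most $p^2-|z_i|^2+V_{ij}$. Apply Lemma 5 to these parts in each class, with $\nu^2=p^2-|z_i|^2$ and the corresponding submatrix of $V$. Summing over classes and using Cauchy–Schwarz,

$$\sum_i\big(h_i^2+|z_i|^2-p^2\big)\le O\big(G+\sqrt G\,\|V\|\big)=O(\mathcal E).$$

The average of $|z_i|^2$ over all $\sigma$ is $(s'/m)\overline{\xi_i^2}\ge f\,\overline{\xi_i^2}-c_1\eta f$. Substituting into Eq. (12) and completing the square,

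$$\Sigma\le N(p^2+fy^2)-f\sum_i\overline{(\xi_i-y)^2}+O(\mathcal E).\tag{13}$$

There are only $\lceil N/2\rceil$ words, so we can find at least $N/6$ disjoint pairs $\{i,j\}$ with $\alpha(i)=\alpha(j)$. Each satisfies $\overline{\xi_i\xi_j}\le p^2+V_{ij}$. Since $y>p$, we can fix $\theta\in(0,2)$ with $\omega:=\theta\big(2y^2/(2+\theta)-p^2\big)>0$. Minimizing a convex quadratic shows that, for all real $\xi,\xi'$,

$$(\xi-y)^2+(\xi'-y)^2+\theta\xi\xi'\ge\frac{2\theta y^2}{2+\theta}.$$

Each pair thus contributes at least $\omega-\theta V_{ij}$ to the sum in Eq. (13). That sum is at least $\omega N/6-2\sqrt N\|V\|$. Since $f\le\eta$,

$$\Sigma\le N(p^2+fy^2)-\omega fN/6+O(\mathcal E).$$

Insert this into Eq. (11). When $\mu>0$, the term linear in $\|V\|$ minus the penalty $\|V\|^2/(4\mu)$ is at most $O(\beta^4\eta fN)$. Comparing with Eq. (10),

$$Q-P\ge\frac{\beta^2fN}{2\kappa}\big(\omega/6-O(\eta)\big).$$

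Fix $\eta$ small enough, and note that $\beta^2f\asymp\min\{f,s\ell/(f^2T)\}$. □

It remains to supply the words. We use two known families of codes.

1. *Reed–Solomon codes* [12]. For a prime power $k$ and $s<m\le k$, there are $k^{s+1}$ words of length $m$ over $k$ symbols, any two agreeing in at most $s$ positions.
2. *Modular curve codes.* For a prime $\varpi$, $k=\varpi^2$, and any $s<m$, there are at least $k^{s-8m/\varpi}$ such words.

For the second family, a curve over $\mathbb F_k$ of genus $\mathsf g$ with at least $m$ rational points gives at least $k^{s+1-\mathsf g}$ words [12]. For a prime $n_1\ne\varpi$, the curve $X_0(n_1)$ has $\mathsf g\le(n_1+1)/12$ and at least $(\varpi-1)(n_1+1)/12$ points over $\mathbb F_k$ [13]. Bertrand's postulate supplies such an $n_1$ between $\lceil12m/(\varpi-1)\rceil$ and four times that number. Then $\mathsf g\le8m/\varpi+1$.

*Proof of Theorem 2.* Inputs in $[0,1]^M$ have $\lambda\le\rho\lambda\le1/\kappa$. Both upper bounds therefore follow from Eq. (2). For the lower bounds we apply Lemma 6 in three ranges. Taking $N_0$ large makes both $N$ and $T$ large.

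*Range $N\le T^{2/3}$.* Use a Reed–Solomon code with $s=s'=\ell=1$, a power of two $k\in[\sqrt N,2\sqrt N)$, and $m=\lfloor\eta^4\sqrt N/2\rfloor$. Eq. (8) holds. Since $m^3\le T$, we obtain $\Gamma\gtrsim m^2/T\asymp N/T$.

*Range $T^{3/4}\le N\le T^{16/\eta}$.* There is a bounded integer $s\ge1$ with $T^{3/8}\le N^{1/(s+1)}\le T^{5/8}$. Use a Reed–Solomon code with $m=\lceil(T/\ln T)^{1/3}\rceil$ and with $k$ the least power of two that is at least $N^{1/(s+1)}$. Let $s'=s$, and let $\ell$ be the largest integer with $\eta^{-3\ell s}\le T^{1/50}$. For large $T$ we have $m\le k$, $f\le\eta^3$, $mk\ell\le T^{23/24+o(1)}\le T/2$, and

$$G\le2^sNT^{-3/8+1/50}\le\eta fN.$$

Since $s\ell\asymp\ln T\asymp\ln N$, both terms in Lemma 6 have order $(\ln N/T)^{1/3}$.

*Range $T^{16/\eta}\le N\le\exp(c_0T)$.* The number $\chi=(T/\ln N)^{1/3}$ is as large as we wish if $c_0$ is small. Use a modular curve code with a prime $\varpi\in[\chi,2\chi]$, so that $k=\varpi^2\le T$. Set

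$$n=\lceil\log_kN\rceil\ge16/\eta,\qquad m=\lceil\eta n\varpi/64\rceil,\qquad s=n+\lceil8m/\varpi\rceil\le(1+\eta/4)n.$$

Then $1/\varpi\le f\le128/(\eta\varpi)\le\eta^3$, and there are at least $k^n\ge N$ words. Let $s'=\lceil(1-\eta)s\rceil\le(1-\eta/2)n$. Let $\ell$ be the largest integer with $\eta^{-3\ell}\le k^{\eta/4}$, so that $1\le\ell\le\ln k$. Using $n\ln k\le2\ln N$, we find

$$mk\ell\le\frac{\eta}{32}\varpi^3n\ln k\le\frac T2,\qquad G\le k^{(1-\eta/4)n}\le k^{n-2}\le\frac Nk\le\eta fN.$$

Finally $f\asymp1/\chi$ and $s\ell\asymp\ln N$, so Lemma 6 gives $\Gamma\gtrsim1/\chi$. □

## V. Conclusion

For bounded inputs, the max-min problem of the Hebbian/anti-Hebbian network approximates the standard correlation game once $T\gg\ln N$, whether or not inhibition is positive definite. For wide networks with $q^2>3p^2$, the worst gap per neuron has exact order $(\ln N/T)^{1/3}$. It stays bounded away from zero when $\ln N$ is a small constant multiple of $T$. For each fixed $N\ge N_0$, it has exact order $1/T$.

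Some questions remain open. We have not determined the dependence on $N$ for narrow networks, or the worst gap when $q^2\le3p^2$. The constants in Eq. (2) are too large to certify the particular simulation of Ref. [3]. Like the theorem they extend, our results concern global optima and do not address whether gradient descent-ascent finds them.
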